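\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Change-detection under logarithmic information]{Order-optimal sequential change-detection for Gaussian signals with logarithmic information, with application to fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal that decays like $r\sqrt{2/j}$, up to an error $O(j^{-1/2-\epsilon})$, appears at an unknown time in discrete Gaussian white noise. Its Kullback--Leibler information grows logarithmically, a case that the first-order theory of change-detection excludes. We determine the minimax delay up to constant factors for every $r>0$, under both Lorden's and Pollak's criteria. If $\gamma$ is the mean time to false alarm and $\varphi$ the golden ratio, its order is $\gamma$ for $r<1$, $\gamma(\log\gamma)^{-1/2}$ for $r=1$, $\gamma^{r(2-r)}(\log\gamma)^{-3r/2}$ for $1<r<\varphi$, $\gamma^{1/\varphi}(\log\gamma)^{-\varphi/2}$ for $r=\varphi$, and $\gamma^{1/(r^2-1)}$ for $r>\varphi$. For every $r>1$, the CUSUM and Shiryaev--Roberts tests based on the true likelihood ratios lose a power of $\gamma$. The results apply to a sampled fractional Brownian motion with any Hurst index $H$, whose past is observed and which adopts the drift $\theta(t-\tau)^H$ at time $\tau$. Under continuous observation, the minimax delay vanishes linearly as $\theta$ increases to an explicit critical value.
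\end{abstract}

\maketitle

\section{Introduction}
In sequential change-detection, one looks for a stopping rule that reacts quickly to a change, while its mean time to false alarm is at least a given number $\gamma$. The two standard measures of worst-case delay are due to Lorden \cite{lord} and Pollak \cite{pol}. Page's CUSUM test \cite{page} minimizes the former for i.i.d.\ observations \cite{moust} and for a Brownian motion that acquires a linear drift \cite{beib,shir}.

Our starting point is the work of Chronopoulou and Fellouris \cite{CF} on fractional Brownian motion (fBm). They proved that CUSUM is optimal in Lorden's sense when a fBm with Hurst index $H$ adopts a polynomial drift with exponent $H+1/2$. For every exponent \emph{larger} than $H$, they proved its optimality for the criterion of \cite{moustito}, in which delay is measured in units of information. In their model the drift is tied to calendar time. We let it start afresh at the change-point, as in the Bayesian study \cite{MSZ}, and we ask for the optimal delay in real time when the exponent \emph{equals} $H$. The signal then scales like the noise, and the information $g(n)$ in the first $n$ samples after the change is of order $\log n$.

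This case is also the boundary of the general asymptotic theory. Lai \cite{lai} showed for asymptotically linear $g$, and Liang, Tartakovsky and Veeravalli \cite{LTV} for nonlinear $g$, that under suitable conditions the minimax delay is asymptotic to $g^{-1}(\log\gamma)$ and is attained by CUSUM. One of the conditions in \cite{LTV} is $\log g^{-1}(x)=o(x)$, and it is pointed out there that it rules out logarithmic $g$. So do the assumptions of the recent extension \cite{HLX}.

In the present work, we find the order of the minimax delay in the logarithmic case, for a signal that decays like $r\sqrt{2/j}$ in Gaussian noise (Theorem \ref{MAIN}). Here $g(n)=r^2\log n+O(1)$, so the formula $g^{-1}(\log\gamma)$ would give the order $\gamma^{1/r^2}$. This turns out to be wrong for every $r$. There are instead two phase transitions, at $r=1$ and at the golden ratio, and each has its own logarithmic correction. The usual procedures fail as well. For every $r>1$, the CUSUM and Shiryaev--Roberts tests have a strictly larger delay exponent than the optimal one, which we compute (Theorem \ref{CUS}). The optimal order is attained by a multiscale test up to the golden ratio, and beyond it by a CUSUM tuned to the amplitude $r-1/r$ in place of $r$.

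We then apply these results to a fBm whose past is observed, for every $H\in(0,1)$. With discrete observations, both theorems carry over unchanged. With continuous observations, the minimax delay is of order $(1-r)\gamma$ as $r\uparrow1$, and it is zero for $r\ge1$.

The first transition has antecedents in non-sequential testing. Davis and Monroe \cite{DM} showed that a Brownian motion plus $\theta\sqrt{(t-U)^+}$, with $U$ uniform, is absolutely continuous with respect to Wiener measure for $0<\theta<2$ and singular for $\theta>\sqrt8$. The value $\sqrt8$ is our $r=1$. It is the critical point of Gaussian multiplicative chaos \cite{kah}, whose connection with random shifts is developed in \cite{sha}. An analogous threshold on trees appears in \cite{ACHZ}. Indeed, the log-likelihood ratios of the candidate change-points form a logarithmically correlated field. We borrow Bramson's barrier method \cite{bram} from the study of such fields, and the logarithmic exponents $1/2$ and $3r/2$ are known for partition functions of branching random walks \cite{AS,HS}. What is new here is the solution of the sequential problem, including the second transition. Our proofs do not use results from these papers.

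Section 2 treats the white noise model, Section 3 treats fBm, and Section 4 concludes.

\section{Minimax delay under logarithmic information}
\subsection{Problem formulation}
For $\tau\in\{0,1,\dots\}\cup\{\infty\}$, we observe under $\Pro_\tau$ the sequence
$$X_n=\varepsilon_n+\mu_{n-\tau}\one_{\{n>\tau\}},\qquad n\ge1,$$
where the $\varepsilon_n$ are independent standard normal variables. The signal is known and satisfies
\begin{equation}\label{A}
\bigl|\mu_j-r\sqrt{2/j}\,\bigr|\le A\,j^{-1/2-\epsilon},\qquad j\ge1,
\end{equation}
for some $r,A,\epsilon>0$. The $\sigma$-algebra $\cF_n$ is generated by $X_1,\dots,X_n$ and by $\cF_0$, which is independent of the noise and has the same law under every $\Pro_\tau$. Lorden's and Pollak's delays of a stopping time $T$ are
$$\cJ_L[T]:=\sup_{\tau<\infty}\operatorname{esssup}\Exp_\tau[(T-\tau)^+\,|\,\cF_\tau],\qquad
\cJ_P[T]:=\sup_{\tau<\infty}\Exp_\tau[T-\tau\,|\,T>\tau],$$
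where conditioning events of probability zero are omitted. Clearly $\cJ_P\le\cJ_L$. We write $D_L(\gamma)$ and $D_P(\gamma)$ for their infima subject to $\Exp_\infty[T]\ge\gamma$. The likelihood ratio of $\Pro_k$ to $\Pro_\infty$ on $\cF_n$ is
$$\Lambda_{k,n}:=\exp\sum_{1\le j\le n-k}\bigl(\mu_jX_{k+j}-\mu_j^2/2\bigr).$$

\subsection{Main result}
Let $\varphi:=(1+\sqrt5)/2$ and
$$d_r(\gamma):=\begin{cases}
\gamma\,\bigl(1-r+(\log\gamma)^{-1/2}\bigr),&0<r\le1,\\
\gamma^{r(2-r)}\,(\log\gamma)^{-3r/2},&1<r<\varphi,\\
\gamma^{1/\varphi}\,(\log\gamma)^{-\varphi/2},&r=\varphi,\\
\gamma^{1/(r^2-1)},&r>\varphi.
\end{cases}$$

\begin{theorem}\label{MAIN}
Under \eqref{A}, there are positive constants $c,C,\gamma_0$, depending only on $r,A,\epsilon$, such that
$$c\,d_r(\gamma)\le D_P(\gamma)\le D_L(\gamma)\le C\,d_r(\gamma),\qquad\gamma\ge\gamma_0.$$
For any $r_0\in(0,1)$, the same constants can be used for all $r\in[r_0,1]$.
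\end{theorem}

The power of $\gamma$ in $d_r(\gamma)$ is
\begin{equation}\label{rho}
\rho(r)=\max_{0\le x\le1}\Bigl\{x-\bigl((r\sqrt x-1)^+\bigr)^2\Bigr\}.
\end{equation}
Informally, an alarm requires about $\sqrt{2\log\gamma}$ standard deviations of evidence, and the second term in \eqref{rho} is the exponent of the probability that a change of age $\gamma^x$ has not yet supplied them. For $r>1$, the expected delay is thus governed by rare, long misses. The maximizer leaves the endpoint $x=1$ at $r=\varphi$.

We begin the proof with some notation. The letters $c,C$ denote positive constants that may change from line to line, with the dependence stated in the theorem. Set
$$t_n:=\frac1{2r^2}\sum_{j\le n}\mu_j^2=\log(n+1)+O(1),\qquad U_n:=\frac1r\sum_{j\le n}\mu_jX_j-2t_n .$$
For $q\ge0$, let $\Pro^q$ be the law under which $X_j$ has mean $(q/r)\mu_j$ for all $j\ge1$. Thus $\Pro^0=\Pro_\infty$ and $\Pro^r=\Pro_0$. Under $\Pro^q$, the sequence $\{U_n\}$ is a Brownian motion with drift $2(q-1)$ and variance parameter $2$, sampled at the times $t_n$. Moreover,
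\begin{equation}\label{llr}
\ell^q_n:=\log\frac{d\Pro^q}{d\Pro_\infty}\Big|_{\cF_n}=qU_n+(2q-q^2)t_n,\qquad \ell_n:=\ell_n^r=\log\Lambda_{0,n}.
\end{equation}
All Brownian bridges below have variance parameter $2$. We put
$$\omega_t(v):=\log\bigl(1+v\wedge(t-v)\bigr),\qquad0\le v\le t.$$

\begin{lemma}\label{elem}
{\rm(a)} For $u\ge0$, the function $v\mapsto\log(1+u+v)$ exceeds its chord over $[0,t]$ by an amount between $0$ and $\omega_t(v)$.

{\rm(b)} Fix $q,K\ge0$. Let $t\ge c$ and $0\le\lambda\le\frac32\log(1+t)$, and let $Z$ be normal with mean $2(q-1)t+\lambda+O(1)$ and variance $2t$. For all real $x$,
$$\Pro(|Z-x|\le K)\le Ct^{-1/2}\exp\bigl\{(q-1)(x-\lambda)-(q-1)^2t-x^2/(8t)\bigr\}.$$

{\rm(c)} Let $\nu$ be the first time that a sum of independent normal variables, with bounded means and variances, reaches a positive level. Given that $\nu=n$ and given the first $n-1$ summands, the overshoot is at most $C$ with probability at least $1/2$.
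\end{lemma}

\begin{proof}
(a) The excess is nonnegative by concavity. It is at most $\log(1+v)$, and also at most $(1-v/t)\log(1+t)\le\log(1+t-v)$.

(b) Near $x$, the density is $(4\pi t)^{-1/2}\exp\{(q-1)u-(q-1)^2t-u^2/(4t)\}$ with $u=x-\lambda+O(1)$. Now use $u^2\ge x^2/2-(\lambda+C)^2\ge x^2/2-Ct$.

(c) If $\zeta$ is $N(m,\sigma^2)$ and $u\ge0$, the law of $\zeta-u$ given $\zeta\ge u$ is stochastically smaller than that of $|m|+\sigma|\varepsilon_1|$, because the normal hazard rate is increasing.
\end{proof}

Estimates of the following kind go back to Bramson \cite{bram}. We include a short proof.

\begin{lemma}\label{bar}
Let $\beta$ be a Brownian bridge on $[0,t]$ from $x$ to $y$, and let $K\ge1$. The following bounds hold with constants that depend only on $K$.

{\rm(a)} If $x,y\ge0$, then
$$\Pro(\beta\ge K\omega_t-1\text{ on }[0,t])\ge c\min\{1,(1+x)(1+y)/t\}.$$

{\rm(b)} If a finite set $\Pi\subset(0,t)$ cuts $[0,t]$ into intervals of length at most $K$, then
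$$\Pro(\beta\ge-K-K\omega_t\text{ on }\Pi)\le C(1+x^+)(1+y^+)/t.$$
\end{lemma}

\begin{proof}
Write $\omega=\omega_t$. First let $x,y>0$ and $F(u):=\Pro(\beta+u\omega>0\text{ on }[0,t])$. The reflection principle gives $F(0)=1-e^{-xy/t}$. By the Cameron--Martin formula,
$$F(u)=F(0)\,\Exp\Bigl[\exp\Bigl\{\frac u2\int(\beta_v-\Exp\beta_v)\,\chi(dv)-\frac{u^2}4\int\omega'(v)^2dv\Bigr\}\,\Big|\,\beta>0\Bigr].$$
Here $\int\omega'^2\le2$, and $\chi:=-\omega''$ is a positive measure on $(0,t)$ that satisfies $\int\sqrt{v\wedge(t-v)}\,\chi(dv)\le C$.

Given $\beta>0$, the process $\beta$ is a three-dimensional Bessel bridge. It is therefore the modulus of a three-dimensional Brownian bridge from a point of modulus $x$ to a random point of modulus $y$. The triangle inequality gives
$$\Exp[\beta_v\,|\,\beta>0]\le\Exp\beta_v+\sqrt{6v(t-v)/t}.$$
Jensen's inequality now yields $F(-u)\ge c_uF(0)$ for $u>0$. Gaussian measures are log-concave, so $F(u)F(-u)\le F(0)^2$, and hence $F(u)\le F(0)/c_u$. The first of these bounds, applied to $\beta+1$, proves (a).

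For (b), we may assume that $t\ge1$ and, by monotonicity, that $x,y\ge0$. Remove points from $\Pi$ so that the intervals have lengths in $[1,K+2]$. The deviations of $\beta$ from its linear interpolation are bridges of bounded length, independent of the values on $\Pi$. By a union bound, they exceed $-K'(1+\omega)$ everywhere with probability at least $1/2$, if $K'$ is large. Since $\omega$ is concave, the probability in (b) is at most $2\,\Pro(\beta>-(K+K')(1+\omega)\text{ on }[0,t])$. Apply the upper bound for $F$ to $\beta+K+K'$.
\end{proof}

\subsection{The lower bound}
Summing the delay over all change-points is a standard device; see \cite{PT}. We combine it with a second moment estimate.

\begin{lemma}\label{second}
Let $Y=Y(X_1,\dots,X_m)$ satisfy $0\le Y\le\sum_{n=0}^m\Lambda_{0,n}$. Put $Y_k:=Y(X_{k+1},\dots,X_{k+m})$ and $\Sigma:=\sum_{j=0}^m\Exp_\infty[Y_0Y_j]$. For every bounded stopping time $T$,
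$$\sum_{k\ge0}\Exp_k[(T-k)^+]\ge\Exp_\infty[Y]\,\Exp_\infty[T]-\sqrt{2\Sigma\,\Exp_\infty[T]}.$$
\end{lemma}

\begin{proof}
By a change of measure, the left side equals
$$\Exp_\infty\sum_{0\le k\le n<T}\Lambda_{k,n}\ge\Exp_\infty\sum_{k<T}Y_k-\Exp_\infty[R],\qquad R:=\sum_{(T-m)^+\le k<T}Y_k.$$
We have $R^2\le2\sum_{k<T}\sum_{j=0}^mY_kY_{k+j}$. Under $\Pro_\infty$, the event $\{T>k\}$ is independent of $Y_k,Y_{k+1},\dots$. Hence the first term is $\Exp_\infty[Y]\Exp_\infty[T]$, and $\Exp_\infty[R^2]\le2\Sigma\,\Exp_\infty[T]$.
\end{proof}

\begin{lemma}\label{witness}
For all large $m$, there is a variable $Y$ as in Lemma \ref{second} such that
$$\Exp_\infty[Y]\ge c\,d_r(m),\qquad\Sigma\le Cm\,(\Exp_\infty[Y])^2.$$
\end{lemma}

\begin{proof}
\emph{The case $r\le1$.} Put $K:=4/r$, $\pi_n:=1-r+(1+t_n)^{-1/2}$ and
$$G_n:=\{U_i-U_n\ge K\log(1+t_n-t_i)-1\text{ for }0\le i\le n\},$$
and let $Y:=\sum_{m/2\le n\le m}\Lambda_{0,n}\one_{G_n}$. With $\Pro^r$-probability at least $c$, we have
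$$-U_n\ge2(1-r)t_n+\sqrt{t_n}+K\log(1+t_n).$$
Condition on $U_n$ and reverse time. Lemmas \ref{elem}(a) and \ref{bar}(a) give $\Pro^r(G_n)\ge c\pi_n$. Therefore $\Exp_\infty[Y]\ge cm\pi_m\ge c\,d_r(m)$.

Now fix $j\le m$ and condition on $X_{j+1},X_{j+2},\dots$, which determine $Y_j$. The terms of $Y$ with $n\le j$ contribute at most $\Exp_\infty[Y]$ to its conditional mean. For $n>j$, the value $x:=U_j-U_n$ is known, and the $n$th term vanishes unless $x\ge K\log(1+t_n-t_j)-1$. In that case its conditional mean is at most
$$e^{\ell_n-\ell_j}\,\Pro^r(U_i-U_j+x+1\ge0\text{ for }0\le i\le j).$$
By \eqref{llr}, the first factor is at most $e^{t_n-t_j-rx}$. The second is at most $C(2+x)^2\pi_j$. This is trivial if $t_j\le1$, and otherwise it follows from Lemma \ref{bar}(b) by conditioning on $U_j$. Since
$$(2+x)^2e^{-rx}\le Ce^{-rx/2}\le C(1+t_m-t_j)^{-2},$$
we obtain
$$\Exp_\infty[Y_0Y_j]\le\Exp_\infty[Y]\Bigl(\Exp_\infty[Y]+\frac{Cm^2\pi_j}{(j+1)(1+t_m-t_j)^2}\Bigr).$$
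Group the indices $j$ according to the integer part of $t_j$. The last fraction then sums to at most $Cm^2\pi_m\le Cm\,\Exp_\infty[Y]$, which is the required bound.

\smallskip
\emph{A reduction for $r>1$.} Put $N:=\lfloor m/2\rfloor$ and $t:=t_N=\log m+O(1)$. For a function $f$ and a level $h$, define
$$B_j:=\{U_i\ge f(t_i)\text{ for }0\le i\le j\},\qquad G':=\bigcup_{1\le n\le N}B_{n-1}\cap\{t_n+\ell_n\ge h\}.$$
We claim that it suffices to choose $f$ and $h$ so that
\begin{equation}\label{need}
\sum_{j\le N}\Pro_\infty(B_j)\le C,\qquad\Pro_\infty(G')\ge c/m,\qquad e^h\ge c\,m\,d_r(m).
\end{equation}
Indeed, for a small constant $c_0$, let
$$G_n:=B_{n-1}\cap\Bigl\{\sum_{i\le2n}\Lambda_{0,i}\ge c_0e^h\Bigr\},\qquad G:=\bigcup_{1\le n\le N}G_n,\qquad Y:=c_0e^h\one_G.$$
Since $t_{2n}-t_n\le C$, with conditional probability at least $1/2$ given $\cF_n$ we have $\ell_i\ge\ell_n-C$ for all $n\le i\le2n$. Applying this at the first $n$ that realizes $G'$ gives $\Pro_\infty(G)\ge\Pro_\infty(G')/2$. Hence $\Exp_\infty[Y]\ge c\,d_r(m)$.

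For $j\le m$, the event $G$ is contained in $\bigcup_{n\le j/2}G_n\cup B_{\lfloor j/2\rfloor}$, which depends only on $X_1,\dots,X_j$. Thus
$$\Exp_\infty[Y_0Y_j]\le c_0^2e^{2h}\,\Pro_\infty(G)\bigl(\Pro_\infty(G)+\Pro_\infty(B_{\lfloor j/2\rfloor})\bigr).$$
Summing over $j$ and using \eqref{need} proves the claim.

\smallskip
\emph{The case $1<r<\varphi$.} Take
$$f(v):=3\omega_t(v)-\tfrac32\log(1+v)-1,\qquad h:=(1+2r-r^2)t-\tfrac{3r}2\log(1+t).$$
The last condition in \eqref{need} holds. Write $V_i:=U_i+\frac32\log(1+t_i)$. By \eqref{llr}, $G'$ contains $B_N\cap\{0\le V_N\le1\}$. The normal density gives $\Pro_\infty(0\le V_N\le1)\ge cte^{-t}$. Given such a value of $V_N$, the probability of $B_N$ is at least $c/t$, by Lemmas \ref{elem}(a) and \ref{bar}(a). Thus $\Pro_\infty(G')\ge c/m$.

On $B_j$, we have $V_i\ge-1$ for $i\le j$ and $V_j\ge3\omega_t(t_j)-1$. For $t_j\ge1$, Lemma \ref{bar}(b) and Lemma \ref{elem}(a),(b), with $q=0$, give
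$$\Pro_\infty(B_j,\ x\le V_j\le x+1)\le C(1+x^+)e^{-t_j-x}.$$
Consequently $\Pro_\infty(B_j)\le Ce^{-t_j-2\omega_t(t_j)}$, and the sum over $j\le N$ is bounded.

\smallskip
\emph{The case $r\ge\varphi$.} Put $q:=r-1/r\ge1$, so that $t_n+\ell_n=(r/q)\ell^q_n$. Take $h:=(r/q)h'$, where
$$\begin{array}{lll}
f(v):=(q-1)v-1,&h':=t,&\text{if }r>\varphi,\\[2pt]
f(v):=2\log(1+v)-1,\quad&h':=t-\frac12\log t,\quad&\text{if }r=\varphi.
\end{array}$$
Again the last condition in \eqref{need} holds. Since $\Exp_\infty[e^{U_j}]=e^{-t_j}$, we have $\Pro_\infty(B_j)\le e^{-t_j-f(t_j)}$, which is summable.

Let $\nu$ be the first $n$ with $\ell^q_n\ge h'$. For large $m$, \eqref{llr} shows that $\nu\le N$ on $B_N$. By Lemma \ref{elem}(c),
\begin{equation}\label{success}
\Pro_\infty(G')\ge\sum_{n\le N}\Exp^q\bigl[e^{-\ell^q_n};B_{n-1},\nu=n\bigr]\ge ce^{-h'}\,\Pro^q(B_N).
\end{equation}
If $r>\varphi$, then $U_n-f(t_n)$ starts at $1$ and has drift $q-1>0$ under $\Pro^q$, so $\Pro^q(B_N)\ge c$. If $r=\varphi$, then $q=1$, and $U_N\ge\sqrt t+2\log(1+t)$ with $\Pro^1$-probability at least $c$. Lemmas \ref{elem}(a) and \ref{bar}(a) then give $\Pro^1(B_N)\ge ct^{-1/2}$. In both cases $\Pro_\infty(G')\ge c/m$.
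\end{proof}

\subsection{The upper bound}
For $r\le\varphi$ we use a multiscale test. It examines each candidate change-point over all ranges of ages, and it uses a coarser grid of candidates when the early ages are left out.

For integers $a\ge0$, let $n_a:=\lfloor e^a\rfloor-1$ and $\sigma_a:=\sum_{j\le n_a}1/j$. Then $\sigma_a=a+O(1)$, and the gaps $\sigma_{a+1}-\sigma_a$ lie between two positive constants. Let $[k]_a$ be the smallest multiple of $n_a+1$ that is at least $k$. For $0\le a\le s$ and $k\ge0$, put
$$Z_{a,s}(k):=\sum_{n_a<j\le n_s}\Bigl(\sqrt{2/j}\,X_{k+j}-\frac2j\Bigr)+\frac32\log\frac{1+\sigma_s}{1+\sigma_a}.$$
Let $L:=\lceil\log\gamma\rceil$ and $z_s:=L-s+w_s$, where, for a constant $K\ge1$,
$$w_s:=\begin{cases}K+3\log(1+L-s),&r<\varphi,\\ K+\log L,&r=\varphi.\end{cases}$$
The test is
\begin{equation}\label{rule}
T^*:=\lceil2\gamma\rceil\wedge\min\bigl\{k+n_s:\ 0\le a<s\le L,\ k=[k]_a,\ Z_{a,s}(k)\ge z_s\bigr\}.
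\end{equation}
Note that it is the same test for all $r<\varphi$. The next lemma controls both its false alarms and its misses.

\begin{lemma}\label{noisy}
Let $\Pro$ be $\Pro_\infty$ or $\Pro_k$. For $0\le a<s$, $z\ge0$ and real $x$,
\begin{multline*}
\Pro\bigl(Z_{b,s}([k]_b)<z\text{ for }a<b<s,\ \ x\le Z_{a,s}(k)\le x+1\bigr)\\
\le C\,\frac{(1+z)(1+(z-x)^+)}{s-a}\,\Pro\bigl(|Z_{a,s}(k)-x|\le C\bigr).
\end{multline*}
\end{lemma}

\begin{proof}
Write $t:=\sigma_s-\sigma_a$, $\bar\omega_b:=\omega_t(\sigma_b-\sigma_a)$, $Z_b:=Z_{b,s}(k)$ and $\eta_b:=Z_b-Z_{b,s}([k]_b)$. With $d:=[k]_b-k\le n_b$, we have $\eta_b=\sqrt2\sum_j\alpha_jX_{k+j}$, where
$$\alpha_j=j^{-1/2}\one_{\{n_b<j\le n_s\}}-(j-d)^{-1/2}\one_{\{n_b<j-d\le n_s\}}.$$
Always $|\alpha_j|\le Cj^{-1/2}$, and $|\alpha_j|\le Cd\,j^{-3/2}$ where both indicators equal one. There are at most $2d$ other nonzero terms, and they have $j>d$. Hence $\sum_j|\alpha_j|j^{-1/2}\le C$. It follows that the mean and variance of $\eta_b$, and its covariances with $Z_a,\dots,Z_s$, are uniformly bounded. In particular, $\Exp[e^{\eta_b}]\le C$, and tilting by $e^{\eta_b}$ shifts each coordinate of the Gaussian vector $(Z_a,\dots,Z_s)$ by at most $C$.

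Let $E_u:=\{Z_b\le z+u+2\bar\omega_b\text{ for }a<b<s\}$ and $M:=\max_{a<b\le s}(\eta_b-2\bar\omega_b)$. Since $\eta_s=\bar\omega_s=0$, we have $M\ge0$. On $\{i\le M<i+1\}$, the event in the lemma implies $E_{i+1}$, and $1\le e^{-i}\sum_be^{\eta_b-2\bar\omega_b}$. As $\sum_be^{-2\bar\omega_b}\le C$, its probability is at most
$$\sum_{i\ge0}\sum_be^{-i-2\bar\omega_b}\,\Exp\bigl[e^{\eta_b};E_{i+1},\,|Z_a-x|\le1\bigr]\le C\sum_{i\ge0}e^{-i}\,\Pro\bigl(E_{i+C},\,|Z_a-x|\le C\bigr).$$
Given $Z_a$, the sequence $z+i+C-Z_b$ is a bridge on $[0,t]$ from $z+i+C-Z_a$ to $z+i+C$, sampled at the times $\sigma_b-\sigma_a$, plus a deterministic term. By \eqref{A} and Lemma \ref{elem}(a), this term is at most $C+\frac32\bar\omega_b$ in absolute value. Apply Lemma \ref{bar}(b) and sum over $i$.
\end{proof}

\begin{lemma}\label{multi}
We have $\Pro_\infty(T^*<2\gamma)\le C(1+K)e^{-K}$, with $C$ independent of $K$. If $r\le\varphi$ and $K$ is fixed, then $\cJ_L[T^*]\le C\,d_r(\gamma)$.
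\end{lemma}

\begin{proof}
\emph{False alarms.} Suppose that $(k,a,s)$ triggers an alarm in \eqref{rule} before time $2\gamma$. If $Z_{b,s}([k]_b)\ge z_s$ for some $a<b<s$, replace $(k,a)$ by $([k]_b,b)$, and repeat. We end with a triple such that $k=[k]_a\le C\gamma$,
$$Z_{a,s}(k)\ge z_s,\qquad Z_{b,s}([k]_b)<z_s\quad\text{for }a<b<s.$$
By Lemma \ref{noisy} and Lemma \ref{elem}(b) with $q=0$, a given triple has this property with probability at most
$$C(1+z_s)\,e^{-(s-a)-z_s-cz_s^2/L}\Bigl(\frac{1+s}{(1+a)(s-a)}\Bigr)^{3/2}.$$
There are at most $C\gamma e^{-a}$ choices of $k$. The last fraction equals $(1+a)^{-1}+(s-a)^{-1}$, so its $3/2$ power has a bounded sum over $a$. Therefore
$$\Pro_\infty(T^*<2\gamma)\le C\sum_{s=1}^L(1+z_s)\,e^{-w_s-cz_s^2/L}.$$
For $r<\varphi$, this is at most $C(1+K)e^{-K}$. For $r=\varphi$, the $z_s$ are spaced one unit apart, so that
\begin{equation}\label{gsum}
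\sum_s(1+z_s)e^{-cz_s^2/L}\le CL,
\end{equation}
and the same conclusion follows.

\emph{Delay.} If $T^*>\tau+2n_s$, then $Z_{b,s}([\tau]_b)<z_s$ for $0\le b<s$. The latter event is independent of $\cF_\tau$. Let $p_s$ be the supremum over $\tau$ of its $\Pro_\tau$-probability. Since $T^*\le Ce^L$,
\begin{equation}\label{del}
\cJ_L[T^*]\le C+C\sum_{s=1}^Le^sp_s.
\end{equation}
Since $[\tau]_0=\tau$, Lemma \ref{noisy} gives
\begin{equation}\label{miss}
p_s\le C\,\frac{1+z_s}s\sum_{i\ge1}(1+i)\,\Pro_0\bigl(|Z_{0,s}(0)-z_s+i|\le C\bigr).
\end{equation}
Here $Z_{0,s}(0)$ has mean $2(r-1)\sigma_s+\frac32\log(1+\sigma_s)+O(1)$ and variance $2\sigma_s$. The sum in \eqref{miss} is at most $C\,\Exp_0[(z_s+C-Z_{0,s}(0))^+]$. Thus, for every $r$ and any nonnegative thresholds,
\begin{equation}\label{crude}
p_s\le C(1+z_s)^2\bigl((1-r)^++s^{-1/2}\bigr).
\end{equation}
Together with \eqref{del}, this settles the case $r\le1$.

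For $r>1$, insert Lemma \ref{elem}(b) with $q=r$ into \eqref{miss}. Split the sum at $i=z_s/2$ and use $z_s\le CL$. This gives
$$p_s\le C(1+z_s)\,s^{-3r/2}\exp\bigl\{(r-1)z_s-(r-1)^2s-cz_s^2/L\bigr\}.$$
Substituting $z_s=L-s+w_s$, we find
$$e^sp_s\le C\gamma^{r(2-r)}\,e^{-(1+r-r^2)(L-s)}\,e^{(r-1)w_s}\,s^{-3r/2}\,(1+z_s)e^{-cz_s^2/L}.$$
If $r<\varphi$, then $1+r-r^2>0$, and the sum over $s$ is at most $C\gamma^{r(2-r)}L^{-3r/2}$. If $r=\varphi$, then $1+r-r^2=0$ and $r(2-r)=1/\varphi$. The terms with $s<L/2$ carry a factor $e^{-cL}$. By \eqref{gsum}, the sum is at most $C\gamma^{1/\varphi}L^{r-1}L^{-3r/2}L=C\gamma^{1/\varphi}L^{-\varphi/2}$.
\end{proof}

\begin{lemma}\label{tuned}
Let $r>\varphi$ and $q:=r-1/r$. Define $\Lambda^q_{k,n}$ like $\Lambda_{k,n}$, with $(q/r)\mu_j$ in place of $\mu_j$. Then $T:=\inf\{n\ge1:\max_{k<n}\Lambda^q_{k,n}\ge\gamma\}$ satisfies $\Exp_\infty[T]\ge\gamma$ and $\cJ_L[T]\le C\,d_r(\gamma)$.
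\end{lemma}

\begin{proof}
The first claim follows by optional stopping of the $\Pro_\infty$-martingale $\sum_{k<n}\Lambda^q_{k,n}-n$. Considering only the candidate $k=\tau$ gives $\cJ_L[T]\le\Exp_0[\nu]$, where $\nu$ is the first $n$ with $\ell^q_n\ge\log\gamma$. Under $\Pro_0$, the sequence $\ell^q_n$ is a sampled Brownian motion with drift $2qr-q^2>0$ and variance parameter $2q^2$, so $\nu$ is finite. The number $p:=1/(qr)=1/(r^2-1)$ solves $1-p(2qr-q^2)+p^2q^2=0$. Hence $\exp\{t_n-p\ell^q_n\}$ is a $\Pro_0$-martingale. By Fatou's lemma and Lemma \ref{elem}(c),
\[1\ge\Exp_0\bigl[e^{t_\nu-p\ell^q_\nu}\bigr]\ge c\,\gamma^{-p}\,\Exp_0[\nu].\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
The upper bound follows from Lemmas \ref{multi} and \ref{tuned}, with $K$ chosen so that $\Pro_\infty(T^*<2\gamma)\le1/2$.

For the lower bound, apply Lemmas \ref{second} and \ref{witness} with $m=\lfloor c_1\gamma\rfloor$ and $c_1$ small. For every bounded $T$ with $\Exp_\infty[T]\ge\gamma/2$, they give
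\begin{equation}\label{integ}
\sum_{k\ge0}\Exp_k[(T-k)^+]\ge c\,d_r(\gamma)\,\Exp_\infty[T].
\end{equation}
Now let $T$ be any stopping time with $\Exp_\infty[T]\ge\gamma$. Then \eqref{integ} applies to $T\wedge N$ for large $N$. Since $\Exp_k[(T\wedge N-k)^+]\le\cJ_P[T]\,\Pro_\infty(T\wedge N>k)$, it yields $\cJ_P[T]\ge c\,d_r(\gamma)$.
\end{proof}

\subsection{The case of the CUSUM and Shiryaev--Roberts tests}
The two classical tests are
$$S_h:=\inf\Bigl\{n\ge1:\max_{k<n}\Lambda_{k,n}\ge e^h\Bigr\},\qquad\tilde S_h:=\inf\Bigl\{n\ge1:\sum_{k<n}\Lambda_{k,n}\ge e^h\Bigr\}.$$

\begin{theorem}\label{CUS}
Assume \eqref{A} with $r>1$. For either test and either criterion, the infimum of the delay over all thresholds that meet the false alarm constraint is $\gamma^{\rho^*(r)+o(1)}$ as $\gamma\to\infty$, where
$$\rho^*(r):=\max_{r^{-2}\le x\le1}\Bigl\{x-\frac{(r^2x-1)^2}{4r^2x}\Bigr\}>\rho(r).$$
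\end{theorem}

For example, when $r=2$ the minimax delay is of order $\gamma^{1/3}$, whereas both tests need $\gamma^{7/16+o(1)}$.

\begin{proof}
At the maximizer in \eqref{rho}, we have $u:=r\sqrt x>1$. Hence $(u^2-1)/(2u)<u-1$, which gives $\rho^*(r)>\rho(r)$.

Next, we show that for $h>0$
\begin{equation}\label{arl}
e^h\le\Exp_\infty[\tilde S_h]\le\Exp_\infty[S_h]\le Ce^h.
\end{equation}
The first inequality is proved as in Lemma \ref{tuned}, and the second holds because $\tilde S_h\le S_h$. For the third, observe until $U_n<(r-1)t_n-1$ or $\ell_n\ge h$, and then start afresh. The argument for \eqref{success}, with $q=r$, shows that a cycle has bounded mean length and ends with $\ell_n\ge h$ with probability at least $ce^{-h}$. Wald's identity gives \eqref{arl}.

\emph{Upper bound.} Take $h=\log\gamma$ and $N=\lceil\gamma\rceil$. Use the candidate $k=\tau$ for $N$ steps, and then only candidates $k\ge\tau+N$. Only finitely many $\mu_j$ are negative, so the signal lowers the log-likelihood ratios of the latter candidates by at most $C$. By \eqref{arl} and independence,
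$$\cJ_L[\tilde S_h]\le\cJ_L[S_h]\le\sum_{0\le n<N}\Pro_0(\ell_n<h)+C\gamma\,\Pro_0(\ell_N<h).$$
The variable $\ell_n$ is $N(r^2t_n,2r^2t_n)$. The normal tail bound, with $x=t_n/h$, gives $(n+1)\Pro_0(\ell_n<h)\le C\gamma^{\rho^*(r)}$ for $n\le N$. The delay is thus at most $C\gamma^{\rho^*(r)}\log\gamma$.

\emph{Lower bound.} By \eqref{arl}, an admissible threshold is at least $\log\gamma-C$. It therefore suffices to prove that $\Exp_0[\tilde S_h]\ge e^{(\rho^*(r)-o(1))h}$ as $h\to\infty$. Fix $x\in(r^{-2},1)$ and $b\in(1,1/x)$. Put $q:=(b+r^2)/(2r)$ and $N:=\lfloor e^{xh}\rfloor$, and work under $\Pro^q$. Uniformly in $n\le N$, we have $\ell_n=b\,t_n+O_P(\sqrt h)$.

Let $\Lambda^\circ_{k,n}$ be $\Lambda_{k,n}$ computed from the noise alone. For $1\le k<n\le N$, write
$$\log\Lambda_{k,n}=\log\Lambda^\circ_{k,n\wedge2k}+\ell_n-\ell_{n\wedge2k}+\eta_{k,n}.$$
By \eqref{A}, both $\sum_{j\le k}|\mu_j\mu_{j+k}|$ and $\sum_{i>2k}|\mu_{i-k}-\mu_i|\,i^{-1/2}$ are bounded. So the $\eta_{k,n}$ are normal with bounded means and variances, and their maximum is $O_P(\sqrt h)$. Since $b>1$, uniformly in $n\le N$,
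$$\sum_{k<n}\Lambda_{k,n}\le N^be^{O_P(\sqrt h)}\Bigl(1+\sum_{k=1}^N\frac1k\,\Lambda^\circ_{k,n\wedge2k}\Bigr).$$
The last factor is a nonnegative martingale in $n$ with mean $O(h)$, so its maximum is $O_P(h)$. As $bx<1$, we conclude that $\Pro^q(\tilde S_h>N)\to1$.

On $\cF_N$, we have $\log(d\Pro_0/d\Pro^q)=-(r-q)^2t_N+O_P(\sqrt h)$ under $\Pro^q$. Therefore
$$\Exp_0[\tilde S_h]\ge N\,\Pro_0(\tilde S_h>N)\ge\exp\bigl\{\bigl(x-(r-q)^2x-o(1)\bigr)h\bigr\}.$$
Let $b\uparrow1/x$, so that $r-q\to(r^2x-1)/(2rx)$, and optimize over $x$.
\end{proof}

\section{The case of fractional Brownian motion}
\subsection{Fractional Brownian motion with an observed past}
Let $\{B^H_t\}_{t\in\mathbb R}$ be a fBm with $H\in(0,1)$ and $\Exp[(B^H_t)^2]=|t|^{2H}$. Under $\Pro_\tau$, with $\tau\ge0$, the observed process is
\begin{equation}\label{fbm}
\xi_t=B^H_t+\theta\,\bigl((t-\tau)^+\bigr)^H,\qquad t\in\mathbb R,
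\end{equation}
where $H$ and $\theta>0$ are known. Monitoring starts at time $0$, and the observations at negative times are available. Set
$$\kappa_H:=\sqrt{\Gamma(2H+1)\sin(\pi H)},\qquad\theta_H:=\frac{\sqrt{2\pi}\,\kappa_H}{\Gamma(H+1)},\qquad r:=\frac\theta{\theta_H}.$$
In particular, $\theta_{1/2}=\sqrt8$. We use two classical facts; see \cite{MVN,PTa,PTb}.
\begin{enumerate}
\item[(i)] With respect to $d\lambda/2\pi$, the sequence $B^H_n-B^H_{n-1}$ has spectral density
$$\kappa_H^2\,|1-e^{i\lambda}|^2\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-2H}.$$
\item[(ii)] There is a two-sided Brownian motion $W$, which generates the same $\sigma$-algebra as $B^H$ on $(-\infty,0]$, such that
$$B^H_t=\frac{\kappa_H}{\Gamma(H+1/2)}\int\bigl[(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\bigr]\,dW_s.$$
\end{enumerate}

\subsection{The case of discrete observations}
\begin{theorem}\label{disc}
Suppose that \eqref{fbm} is observed at all integer times, including the negative ones, and that $\tau$ is an integer. Then Theorem \ref{MAIN} holds with $r=\theta/\theta_H$, and so does Theorem \ref{CUS} when $\theta>\theta_H$.
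\end{theorem}

\begin{proof}
Write the spectral density as $|1-e^{i\lambda}|^{1-2H}f_*(\lambda)$. The function $f_*$ is even, positive and of class $C^{1+H}$ on the circle, and $f_*(0)=\kappa_H^2$. The Fourier coefficients $g_k$ of $\log f_*$ are therefore $O(k^{-1-H})$. Sequences with this decay form a Banach algebra under convolution. Hence
$$\psi(z):=\exp\Bigl\{-g_0/2-\sum_{k\ge1}g_kz^k\Bigr\}$$
has Taylor coefficients $O(k^{-1-H})$. Also $|\psi|^2=1/f_*$ on the circle, and $\psi(1)=1/\kappa_H$. The Wold representation of the noise increments has the outer transfer function $(1-z)^{1/2-H}/\psi(z)$.

Let $X_n$, $n\ge1$, be the standardized $\Pro_\infty$-innovations of the observed increments. Given the past $\cF_0$, they are related to these increments by an invertible, triangular, affine map. They thus follow the model of Section 2, with
$$\sum_{j\ge1}\mu_jz^{j-1}=\psi(z)\,(1-z)^{H-1/2}\sum_{j\ge1}\theta\bigl(j^H-(j-1)^H\bigr)z^{j-1}.$$
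The last series equals $\theta\,\Gamma(H+1)(1-z)^{-H}$ plus a series with coefficients $O(j^{H-2})$. The coefficients of $(1-z)^{H-1/2}$ are $O(j^{-1/2-H})$, and those of $(1-z)^{-1/2}$ are $(\pi j)^{-1/2}+O(j^{-3/2})$. Splitting each convolution at $j/2$, we obtain, for some $\epsilon>0$,
$$\mu_j=\frac{\theta\,\Gamma(H+1)}{\kappa_H\sqrt{\pi j}}+O(j^{-1/2-\epsilon}).$$
This is \eqref{A} with $r=\theta/\theta_H$.
\end{proof}

\subsection{The case of continuous observations}
Now let $\tau\in[0,\infty]$ and $\cF_t:=\sigma(\xi_s:-\infty<s\le t)$. Detection rules are nonnegative stopping times of $\{\cF_{t+}\}$. The criteria are defined as before, except that in $\cJ_P$ we condition on the $\cF_\tau$-measurable event $\{T\ge\tau\}$. Part (b) of the next theorem is a sequential form of the singularity found in \cite{DM}, and it includes the critical value.

\begin{theorem}\label{cont}
Suppose that \eqref{fbm} is observed continuously, including its past, and let $r=\theta/\theta_H$.

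{\rm(a)} For every $r_0\in(0,1)$, there are $c,C>0$ such that, for all $r\in[r_0,1)$ and $\gamma>0$,
$$c\,(1-r)\,\gamma\le D_P(\gamma)\le D_L(\gamma)\le C\,(1-r)\,\gamma.$$

{\rm(b)} If $r\ge1$, there is a detection rule $T$ with $\Pro_\tau(T=\tau)=1$ for every $\tau\in[0,\infty]$.
\end{theorem}

\begin{proof}
For $t\ge0$, subtract from $\xi_t$ the part of the integral in (ii) over $(-\infty,0]$, which is $\cF_0$-measurable. A beta integral shows that what remains is
$$\frac{\kappa_H}{\Gamma(H+1/2)}\int_0^t(t-s)^{H-1/2}\,d\zeta_s,\qquad\zeta_t:=W_t+r\sqrt{8(t-\tau)^+}.$$
The fractional integral of order $3/2-H$ of this process is $\kappa_H\int_0^t\zeta_s\,ds$. This relation can be inverted pathwise and does not involve $\tau$. We may therefore assume that $\zeta$ is observed.

Sample $\zeta$ with mesh $\Delta$ and divide the increments by $\sqrt\Delta$. If $\tau=(k+u)\Delta$ with $k$ an integer and $|u|<1$, then the increment with index $k+j$ has mean
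$$\mu^u_j=r\sqrt8\,\bigl(\sqrt{j-u}-\sqrt{(j-1-u)^+}\bigr),\qquad j\ge1.$$
These signals satisfy \eqref{A}, uniformly in $u$.

\emph{Upper bounds.} Apply \eqref{rule} to the sampled data, with $\gamma/\Delta$ in place of $\gamma$ and with the thresholds for $r<\varphi$. Let $T_\Delta$ be its alarm time in the original units. The test does not depend on $u$. Choose $u\in(-1,0]$, so that the delay bound uses only increments after $\tau$. For every $r$, Lemma \ref{multi}, \eqref{del} and \eqref{crude} give
\begin{gather*}
\Pro_\infty(T_\Delta<2\gamma)\le C(1+K)e^{-K},\\
\limsup_{\Delta\to0}\cJ_L[T_\Delta]\le C(1+K)^2(1-r)^+\gamma.
\end{gather*}
This proves the upper bound in (a). For $r\ge1$, it provides rules $T_i$ with $\Pro_\infty(T_i<i)\le2^{-i}$ and $\cJ_L[T_i]\le2^{-i}$. Since $\Pro_\tau(T_i<\tau)=\Pro_\infty(T_i<\tau)$, the Borel--Cantelli lemma shows that $T_i\to\tau$ almost surely under each $\Pro_\tau$. Thus $T:=\limsup_iT_i$ proves (b).

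\emph{Lower bound.} By truncation, it suffices to treat a rule $T\le N$ with $\Exp_\infty[T]\ge\gamma/2$. Round $T$ strictly upwards to a dyadic grid, and approximate the finitely many resulting stopping events by events determined by $\cF_0$ and earlier dyadic samples. This gives stopping times $T_n\le N+1$ of sampled experiments with meshes $\Delta_n\to0$, such that $T_n\to T$ in the finite measure $\Pro_\infty+\int_0^{N+2}\Pro_\tau\,d\tau$.

Apply \eqref{integ} to $T_n/\Delta_n$ with the signal $\mu^u$, and integrate over $u\in[0,1)$. For large $n$, we obtain
$$\int_0^\infty\Exp_\tau\bigl[(T_n-\Delta_n\lfloor\tau/\Delta_n\rfloor)^+\bigr]\,d\tau\ge c\,(1-r)\,(\Exp_\infty[T_n])^2.$$
By bounded convergence,
$$\cJ_P[T]\,\Exp_\infty[T]\ge\int_0^\infty\Exp_\tau[(T-\tau)^+]\,d\tau\ge c\,(1-r)\,(\Exp_\infty[T])^2,$$
which completes the proof.
\end{proof}

\begin{remark}
The lower bounds on the minimax delay in Theorems \ref{disc} and \ref{cont} apply in particular to rules that ignore the past. They therefore hold for a fBm observed only from time $0$. For $H\ne1/2$, our upper bounds use the past, and we do not claim them without it.
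\end{remark}

\section{Conclusions}
For a Gaussian signal that satisfies \eqref{A}, we determined the order of the minimax delay at every amplitude, under both Lorden's and Pollak's criteria. Both conclusions of the usual asymptotic theory fail in this model. The delay is not the time needed to collect $\log\gamma$ units of information, and for $r>1$ the tests based on the true likelihood ratios do not attain the optimal power of $\gamma$.

For a fBm with an observed past, this settles the order of the delay at the drift exponent $H$, the endpoint of the range considered in \cite{CF}. The exact leading constants remain open, as does the order of the delay for $H\neq1/2$ when the past is not observed.

\begin{thebibliography}{99}
\bibitem{AS} E. A\"id\'ekon and Z. Shi, The Seneta--Heyde scaling for the branching random walk, \emph{Ann. Probab.} 42 (2014), 959--993.
\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni, Searching for a trail of evidence in a maze, \emph{Ann. Statist.} 36 (2008), 1726--1757.
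\bibitem{beib} M. Beibel, A note on Ritov's Bayes approach to the minimax property of the CUSUM procedure, \emph{Ann. Statist.} 24 (1996), 1804--1812.
\bibitem{bram} M. Bramson, Convergence of solutions of the Kolmogorov equation to travelling waves, \emph{Mem. Amer. Math. Soc.} 44 (1983), no. 285.
\bibitem{CF} A. Chronopoulou and G. Fellouris, Optimal sequential change-detection for fractional diffusion-type processes, \emph{J. Appl. Probab.} 50 (2013), 29--41; arXiv:1102.0598.
\bibitem{DM} B. Davis and I. Monroe, Randomly started signals with white noise, \emph{Ann. Probab.} 12 (1984), 922--925.
\bibitem{HS} Y. Hu and Z. Shi, Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees, \emph{Ann. Probab.} 37 (2009), 742--789.
\bibitem{HLX} A. Huang, J. Lee and Y. Xie, A predictive framework for non-stationary change-point detection, arXiv:2612.45359.
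\bibitem{kah} J.-P. Kahane, Sur le chaos multiplicatif, \emph{Ann. Sci. Math. Qu\'ebec} 9 (1985), 105--150.
\bibitem{lai} T. L. Lai, Information bounds and quick detection of parameter changes in stochastic systems, \emph{IEEE Trans. Inform. Theory} 44 (1998), 2917--2929.
\bibitem{LTV} Y. Liang, A. G. Tartakovsky and V. V. Veeravalli, Quickest change detection with non-stationary post-change observations, \emph{IEEE Trans. Inform. Theory} 69 (2023), 3400--3414.
\bibitem{lord} G. Lorden, Procedures for reacting to a change in distribution, \emph{Ann. Math. Statist.} 42 (1971), 1897--1908.
\bibitem{MVN} B. B. Mandelbrot and J. W. Van Ness, Fractional Brownian motions, fractional noises and applications, \emph{SIAM Rev.} 10 (1968), 422--437.
\bibitem{moust} G. V. Moustakides, Optimal stopping times for detecting changes in distributions, \emph{Ann. Statist.} 14 (1986), 1379--1387.
\bibitem{moustito} G. V. Moustakides, Optimality of the CUSUM procedure in continuous time, \emph{Ann. Statist.} 32 (2004), 302--315.
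\bibitem{MSZ} A. A. Muravlev, A. N. Shiryaev and M. V. Zhitlukhin, Sequential changepoint detection for fractional Brownian motion under an interval criterion, arXiv:2612.19356.
\bibitem{page} E. S. Page, Continuous inspection schemes, \emph{Biometrika} 41 (1954), 100--115.
\bibitem{PTa} V. Pipiras and M. S. Taqqu, Deconvolution of fractional Brownian motion, \emph{J. Time Ser. Anal.} 23 (2002), 487--501.
\bibitem{PTb} V. Pipiras and M. S. Taqqu, \emph{Long-Range Dependence and Self-Similarity}, Cambridge University Press, 2017.
\bibitem{pol} M. Pollak, Optimal detection of a change in distribution, \emph{Ann. Statist.} 13 (1985), 206--227.
\bibitem{PT} M. Pollak and A. G. Tartakovsky, Optimality properties of the Shiryaev--Roberts procedure, \emph{Statist. Sinica} 19 (2009), 1729--1739.
\bibitem{sha} A. Shamov, On Gaussian multiplicative chaos, \emph{J. Funct. Anal.} 270 (2016), 3224--3261.
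\bibitem{shir} A. N. Shiryaev, Minimax optimality of the method of cumulative sums (CUSUM) in the case of continuous time, \emph{Russian Math. Surveys} 51 (1996), 750--751.
\end{thebibliography}

\end{document}
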